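# Random Dimension Growing Sample Size Asymptotics on Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $k$ independent standard normal vectors whose common dimension $N_n$ is an independent negative binomial or discrete Pareto-like variable of order $n$. We ask how fast $k$ may grow if the joint law of all angles, of all lengths and angles, or of all distances is to be approximated uniformly over convex sets. The answer depends on the scaling factor. With the random factor $\sqrt{N_n}$, as in non-random dimension, the normal approximation holds if and only if $k^3=o(n)$. With the non-random or the mixed factor, the Student and Laplace approximations hold if and only if $k=o(n)$, although they fail in total variation once $k^3/n\to\infty$. For the last two families of statistics and $3\le k\le n$ we find the exact order of their error. It is $\sqrt{k/n}$, unless the dimension is negative binomial with parameter $r\le1/2$. The main tool compares the probability of a convex set with its measures under two slightly dilated normal laws.

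**Keywords:** HDLSS data · Random dimension · Convex distance · Stein kernel · Multivariate Student and Laplace approximations

## 1 The Joint Law of the Geometric Statistics

Let $\mathbf X_1,\dots,\mathbf X_k$, $k\ge3$, be independent standard normal vectors in $\mathbb R^m$. Hall, Marron and Neeman [15] observed that for fixed $k$ and large $m$ they nearly form a regular simplex. The deviation from it is measured by

- the **lengths** $Z_{m,i}=\sqrt2\,\big(|\mathbf X_i|/\sqrt m-1\big)$, $1\le i\le k$,
- the **distances** $Z^*_{m,ij}=\sqrt2\,\big(|\mathbf X_i-\mathbf X_j|/\sqrt{2m}-1\big)$, $i<j$,
- the **angles** $\Theta_{m,ij}=\mathrm{ang}(\mathbf X_i,\mathbf X_j)-\pi/2$, $i<j$.

We collect them in vectors $\mathbf Z_m$, $\mathbf Z_m^*$, $\boldsymbol\Theta_m$ and write $\mathbf T_m$ for any one of
$$\boldsymbol\Theta_m,\qquad(\mathbf Z_m,\boldsymbol\Theta_m),\qquad\mathbf Z^*_m.\tag{1}$$
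The second vector determines the sample up to an orthogonal map, and the third up to an isometry. Each has $d\le k^2$ coordinates. For fixed $k$, $\sqrt m\,\mathbf T_m$ converges in law to $G_\Sigma\sim\mathcal N(0,\Sigma)$. In the first two cases $\Sigma=I$. In the third, the entry of $\Sigma$ is $1$, $1/4$ or $0$ according as the two pairs share two, one or no indices.

Expansions for a single length, distance or angle go back to Kawaguchi, Ulyanov and Fujikoshi [17]. Christoph and Ulyanov [7, 8] replaced $m$ by a random dimension $N_n$, independent of the observations, of one of two types:

i) **negative binomial** with parameter $r>0$,
$$\mathbb P(N_n(r)=j)=\frac{\Gamma(j+r-1)}{\Gamma(j)\Gamma(r)}\,n^{-r}\Big(1-\frac1n\Big)^{j-1},\quad j\ge1;\tag{2}$$

ii) **discrete Pareto-like** with parameter $s>0$,
$$\mathbb P(N_n(s)\le j)=\Big(\frac j{s+j}\Big)^n,\quad j\ge1.\tag{3}$$

In both cases $N_n/g_n$ converges in law to a variable $Y>0$, with $g_n$ of order $n$. They used the scaling factors $g_n^\gamma N_n^{1/2-\gamma}$, called non-random for $\gamma=1/2$, random for $\gamma=0$ and mixed for $\gamma=-1/2$.

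Those results concern one statistic at a time, so the sample size does not enter. How low must it be for the *whole configuration* to follow the limit law? Put
$$\rho(U,V)=\sup_K|\mathbb P(U\in K)-\mathbb P(V\in K)|,\qquad\rho_{n,k}(\gamma)=\rho\big(g_n^\gamma N_n^{1/2-\gamma}\,\mathbf T_{N_n},\;Y^{-\gamma}G_\Sigma\big),$$
where $K$ runs over the convex Borel subsets of $\mathbb R^d$ and $Y$ is independent of $G_\Sigma$. This distance covers, for instance, maxima, sums of squares and the largest eigenvalue of the matrix of angles.

In non-random dimension the known threshold is $k^3=o(m)$. Bubeck, Ding, Eldan and Rácz [5] and Jiang and Li [16] found it for the normal approximation of the Gram matrix in total variation, see also Rácz and Richey [21]. Fang and Koike [11] obtained the rate $\sqrt{k^3/m}$ in Wasserstein distance. General bounds on convex sets are due to Bentkus [3], Nourdin, Peccati and Yang [19], Ling [18] and Zhilova [23]. The sharp fourth-moment bound of [23] gives $k^2/\sqrt m$ for the Gram matrix.

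We show that convex sets also require $k^3=o(m)$ in non-random dimension. Averaging a bound on $\rho(\sqrt m\,\mathbf T_m,G_\Sigma)$ over $m=N_n$ therefore cannot go beyond $k=o(n^{1/3})$. Nevertheless, for $\gamma=\pm1/2$ the true range is $k=o(n)$. The reason is that on convex sets most of the error can be absorbed by a dilation of relative size $\sqrt{k/m}$, and a scale mixture hardly changes under such a dilation.

Section 2 makes this precise for non-random dimension, and Sect. 3 passes to random dimension. Theorems 1 and 2 in Sects. 4 and 5 treat the laws (2) and (3). The longer proofs are collected in Sect. 6.

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\|\cdot\|_{HS}$ the Hilbert–Schmidt norm. Positive constants $C,c$ are absolute unless a parameter is indicated.

## 2 Two-Sided Bounds for Non-Random Dimension

Let $F$ be an integrable random vector in $\mathbb R^d$. An integrable random matrix $A$ and vector $b$ form a **Stein pair** for $F$ if
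$$\mathbb E\langle F+b,\nabla f(F)\rangle=\mathbb E\langle I+A,\nabla^2f(F)\rangle_{HS}\tag{4}$$
for all $f\in C^2(\mathbb R^d)$ with bounded first and second derivatives. When $b=0$, the matrix $I+A$ is a Stein kernel. Let $G$ be standard normal in $\mathbb R^d$.

**Proposition 1.** *Let $(A,b)$ be a Stein pair for $F$, let $0<\varepsilon\le1/7$, and put*
$$\beta=\big(\mathbb E(\|A\|-\varepsilon)_+^2\big)^{1/2},\qquad\delta=\varepsilon+\mathbb E|b|+d^2\beta.$$
*Then every convex Borel set $K$ satisfies*
$$\mathbb P(\sqrt{1+\varepsilon}\,G\in K)-C\delta\le\mathbb P(F\in K)\le\mathbb P(\sqrt{1-\varepsilon}\,G\in K)+C\delta.$$

The set need not be symmetric or contain the origin. The dimension enters only through the excess of the operator norm over $\varepsilon$.

*Remark 1.* The proof uses Ornstein–Uhlenbeck interpolation, as in Götze [14], applied to a power of a log-concave function. Trading such a power for a dilation appears, for normal vectors, in Dafnis and Paouris [9]. Fogarty [13] proved a one-sided version of Anderson's inequality for two normal laws and non-symmetric convex sets. It is shown in [24] that a small change of the normal covariance greatly improves approximation in convex order.

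**Proposition 2.** *There is an absolute constant $c_0\ge1$ with the following property. Let $\kappa=c_0k$, $m\ge49\kappa$ and $\varepsilon_m=\sqrt{\kappa/m}$. Then for each vector in (1) and every convex Borel set $K$,*
$$\mathbb P(\sqrt{1+\varepsilon_m}\,G_\Sigma\in K)-C_1\varepsilon_m\le\mathbb P(\sqrt m\,\mathbf T_m\in K)\le\mathbb P(\sqrt{1-\varepsilon_m}\,G_\Sigma\in K)+C_1\varepsilon_m,\tag{5}$$
*where $C_1$ is absolute.*

By Pinsker's inequality, the total variation distance between $\sqrt{1\pm\varepsilon_m}\,G_\Sigma$ and $G_\Sigma$ is at most $C\sqrt d\,\varepsilon_m$. Removing the dilations thus costs a factor $k$.

**Corollary 1.** *For each vector in (1) and all $m\ge1$,*
$$\rho(\sqrt m\,\mathbf T_m,G_\Sigma)\le C\min\{1,\sqrt{k^3/m}\}.$$

## 3 Auxiliary Propositions

The transfer theorems of Bening, Galieva and Korolev [2] and of [7, 8] start from a bound on the error for each $m$. We start from (5) and keep the dilations. In Assumption A and Proposition 3, the $\mathbf T_m$ may be any random vectors in $\mathbb R^d$ independent of $N_n$.

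**Assumption A:** *There are $\kappa\ge1$ and $C_1>0$ such that (5) holds with $\varepsilon_m=\sqrt{\kappa/m}$ for all $m\ge49\kappa$ and all convex Borel sets.*

**Assumption B:** *There are numbers $0<g_n\to\infty$ and a random variable $Y>0$ such that*
$$\eta_n:=\sup_y|\mathbb P(N_n/g_n\le y)-\mathbb P(Y\le y)|\to0.$$

Let $Q(x)=\sup_a\mathbb P(a\le\sqrt Y\le a+x)$ be the concentration function of $\sqrt Y$.

**Proposition 3.** *Under Assumptions A and B, for $\gamma=\pm1/2$,*
$$\rho\big(g_n^\gamma N_n^{1/2-\gamma}\mathbf T_{N_n},Y^{-\gamma}G_\Sigma\big)\le\max\{C_1,7\}\,\mathbb E\min\Big\{1,\sqrt{\frac\kappa{N_n}}\Big\}+2\eta_n+2Q\Big(\sqrt{\frac\kappa{g_n}}\Big).\tag{6}$$

*Proof.* Put $Y_n=N_n/g_n$. Let $\tilde\varepsilon=\varepsilon_{N_n}$ if $N_n\ge49\kappa$ and $\tilde\varepsilon=0$ otherwise. Define $Y_\pm$ by
$$Y_\pm^{-\gamma}=Y_n^{-\gamma}\sqrt{1\pm\tilde\varepsilon}.$$
Given $N_n=m\ge49\kappa$, apply (5) to the set $(m/g_n)^\gamma K$. For smaller $m$, bound the error by $1\le7\min\{1,\varepsilon_m\}$. Up to the first term on the right of (6), the probability that the statistic lies in $K$ is therefore at least $\mathbb P(Y_+^{-\gamma}G_\Sigma\in K)$ and at most $\mathbb P(Y_-^{-\gamma}G_\Sigma\in K)$.

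Since $|\gamma|=1/2$ and $\tilde\varepsilon\le1/7$,
$$|\sqrt{Y_\pm}-\sqrt{Y_n}|\le\tilde\varepsilon\sqrt{Y_n}\le\sqrt{\kappa/g_n}.$$
So the Kolmogorov distance between $Y_\pm$ and $Y$ is at most $\eta_n+Q(\sqrt{\kappa/g_n})$. For every $x$, the set $\{y>0:y^{-\gamma}x\in K\}$ is an interval. Conditioning on $G_\Sigma$ shows that replacing $Y_\pm$ by $Y$ costs at most twice this distance. □

The next statement contains the converse results.

**Proposition 4.** *Let Assumption B hold, let $\mathbf T_m$ be a vector from (1), and let $k=k_n\ge3$.*

(a) *For $(\mathbf Z_m,\boldsymbol\Theta_m)$ and $\mathbf Z_m^*$, and every $\gamma$,*
$$\rho_{n,k}(\gamma)\ge c\,\mathbb E\min\{1,\sqrt{k/N_n}\}.$$

(b) *Let $\mathbf T_m=\boldsymbol\Theta_m$, $\gamma=\pm1/2$, and let $Y$ have a positive density on $(0,\infty)$. Then $\rho_{n,k}(\gamma)\to0$ implies $k/g_n\to0$.*

(c) *If $\rho_{n,k}(0)\to0$, then $k^3/g_n\to0$. If $k^3/g_n\to\infty$, then $\rho_{n,k}(0)\to1$.*

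(d) *If $k^3/g_n\to\infty$, then for every $\gamma$ the total variation distance between the two laws in $\rho_{n,k}(\gamma)$ has lower limit at least $1/2$.*

*Remark 2.* The choice $N_n=g_n=n$, $Y=1$ is allowed in (c). Together with Corollary 1 it shows that $\rho(\sqrt m\,\mathbf T_m,G_\Sigma)\to0$ if and only if $k^3/m\to0$.

## 4 The Dimension $N_n(r)$ is Negative Binomial

For the law (2) take $g_n=\mathbb EN_n(r)=r(n-1)+1$. Then $Y$ has the gamma density $r^ry^{r-1}\mathrm e^{-ry}/\Gamma(r)$. Inequality (29) of [8] implies Assumption B with
$$\eta_n\le C_r\,n^{-\min\{r,1\}}.\tag{7}$$
The approximating laws are

- for $\gamma=1/2$, the **multivariate Student law** of $G_\Sigma/\sqrt Y$, with $2r$ degrees of freedom,
- for $\gamma=0$, the **normal law** of $G_\Sigma$,
- for $\gamma=-1/2$, the **multivariate generalized Laplace law** of $\sqrt Y\,G_\Sigma$.

Set $\psi_r(x)=1$ for $x>1$, and for $0<x\le1$ set
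$$\psi_r(x)=\begin{cases}\sqrt x,&r>1/2,\\ \sqrt x\,\ln(\mathrm e/x),&r=1/2,\\ x^r,&r<1/2.\end{cases}$$

**Theorem 1.** *Let $N_n=N_n(r)$ with fixed $r>0$, let $k=k_n\ge3$, and let $\mathbf T_m$ be a vector from (1).*

(i) **Student and generalized Laplace approximations.** *Let $\gamma=\pm1/2$. For $k\le n$,*
$$\rho_{n,k}(\gamma)\le C_r\,\psi_r(k/n).$$
*Moreover, $\rho_{n,k}(\gamma)\to0$ if and only if $k/n\to0$.*

(ii) **Exact order.** *For $(\mathbf Z_m,\boldsymbol\Theta_m)$ and $\mathbf Z_m^*$, $\gamma=\pm1/2$ and $k\le n$,*
$$\rho_{n,k}(\gamma)\ge c_r\,\psi_r(k/n).$$

(iii) **Normal approximation.** *We have $\rho_{n,k}(0)\le C_r\psi_r(k^3/n)$. This distance tends to $0$ if and only if $k^3/n\to0$, and it tends to $1$ if $k^3/n\to\infty$.*

*Remark 3.* If $n^{1/3}\ll k\ll n$, the error tends to $1$ under the factor $\sqrt{N_n}$ and to $0$ under the factor $\sqrt{\mathbb EN_n}$. By Proposition 4(d), the second statement does not extend to all Borel sets.

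*Remark 4.* The lower bound (ii) comes from the bias of the lengths and distances. The angles are exactly centered and still require $k=o(n)$. For the angles alone we obtain this threshold and the upper bound, but not a matching lower rate.

## 5 The Dimension $N_n(s)$ is Discrete Pareto-Like

For the law (3) take $g_n=n$. Then $\mathbb P(Y\le y)=\mathrm e^{-s/y}$, and inequality (39) of [8] implies
$$\eta_n\le C_s/n.\tag{8}$$
Since $1/Y$ is exponential, the two mixtures exchange roles. The approximating laws are

- for $\gamma=1/2$, a **multivariate Laplace law**,
- for $\gamma=0$, the **normal law** of $G_\Sigma$,
- for $\gamma=-1/2$, a **scaled multivariate Student law** with two degrees of freedom.

**Theorem 2.** *Let $N_n=N_n(s)$ with fixed $s>0$, let $k=k_n\ge3$, and let $\mathbf T_m$ be a vector from (1).*

(i) **Laplace and scaled Student approximations.** *Let $\gamma=\pm1/2$. For $k\le n$,*
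$$\rho_{n,k}(\gamma)\le C_s\sqrt{k/n}.$$
*Moreover, $\rho_{n,k}(\gamma)\to0$ if and only if $k/n\to0$.*

(ii) **Exact order.** *For $(\mathbf Z_m,\boldsymbol\Theta_m)$ and $\mathbf Z_m^*$, $\gamma=\pm1/2$ and $k\le n$,*
$$\rho_{n,k}(\gamma)\ge c_s\sqrt{k/n}.$$

(iii) **Normal approximation.** *We have $\rho_{n,k}(0)\le C_s\sqrt{k^3/n}$. This distance tends to $0$ if and only if $k^3/n\to0$, and it tends to $1$ if $k^3/n\to\infty$.*

The method also applies when $N_n$ counts summands.

**Corollary 2.** *Let $W_1,W_2,\dots$ be i.i.d. centered vectors in $\mathbb R^d$ with identity covariance, independent of $N_n$. Suppose that $W_1$ has a Stein pair $(A_1,0)$ with $\|A_1\|\le\Lambda$ almost surely, where $\Lambda\ge1$. If $N_n=N_n(r)$ with $r>1/2$, or $N_n=N_n(s)$, then*
$$\rho\Big(g_n^{-1/2}\sum_{i\le N_n}W_i,\ \sqrt Y\,G\Big)\le C'\Lambda\sqrt{\frac{\ln(2d)}n},$$
*where $C'$ depends only on $r$ or $s$.*

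By Fathi [12], a centered density $\mathrm e^{-V}$ with $\nabla^2V\succeq\Lambda^{-1}I$ has a Stein kernel between $0$ and $\Lambda I$, so the hypothesis on $A_1$ holds for it. For comparison, with a non-random number $n$ of summands the worst-case error is of order $\min\{1,\sqrt{d/n}\}$ even for independent bounded coordinates [23, Theorem 1.5].

## 6 Proofs

### 6.1 Proof of Proposition 1

We may assume that $\delta\le1$. We may also assume that $A$ is symmetric, since symmetrization preserves (4) and does not increase $\|A\|$. Write $\Phi(K)=\mathbb P(G\in K)$. We use the classical bound for convex sets [4, Sect. 3]
$$\Phi\{x:\mathrm{dist}(x,\partial K)\le h\}\le C\sqrt d\,h.\tag{9}$$

Below, upper signs refer to the upper bound and lower signs to the lower bound. Put
$$\nu=1\mp\varepsilon,\qquad p=\frac{1\mp\varepsilon}{1\pm\varepsilon}\in[3/4,4/3],\qquad F'=F/\sqrt\nu.$$
We must prove that $\pm(\mathbb P(F'\in K)-\Phi(K))\le C\delta$ for all convex $K$.

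Truncating the eigenvalues of $A$ to $[-\varepsilon,\varepsilon]$ gives $A=A_0+B$ with $\|A_0\|\le\varepsilon$ and $\|B\|=(\|A\|-\varepsilon)_+$. Then $F'$ has the Stein pair $(A'+B/\nu,\ b/\sqrt\nu)$, where
$$A'=(A_0\pm\varepsilon I)/\nu,\qquad0\preceq\pm A'\preceq\pm(1/p-1)I.\tag{10}$$

*Step 1. An almost monotone quantity.* Suppose that $K$ has non-empty interior. For $t>0$ put $\sigma=\sqrt{\mathrm e^{2t}-1}$ and
$$u(t,x)=\mathbb P(x+\sigma G\in\mathrm e^tK)>0,\qquad w=u^p,\qquad v=u(1-u).$$
For a unit vector $a$, with $J$ the indicator of $\{x+\sigma G\in\mathrm e^tK\}$,
$$\partial_au=\sigma^{-1}\mathbb E(J-u)\langle G,a\rangle,\qquad\partial_a^2u=\sigma^{-2}\mathbb E(J-u)(\langle G,a\rangle^2-1).$$
Since $\mathbb E|J-u|^{4/3}\le2v$, Hölder's inequality gives $|\nabla u|\le C\sigma^{-1}v^{3/4}$ and $\|\nabla^2u\|\le C\sigma^{-2}v^{3/4}$. As $p\ge3/4$ and $v\le u\le1$, it follows that
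$$|\nabla w|\le C\sigma^{-1},\qquad\|\nabla^2w\|\le C\sigma^{-2}v^{1/4}.\tag{11}$$

Let $L=\Delta-\langle x,\nabla\rangle$. From $\partial_tu=Lu$ we get
$$\partial_tw=Lw+(1/p-1)\,|\nabla w|^2/w.\tag{12}$$
By Prékopa's theorem [20], $u(t,\cdot)$ is log-concave, and hence so is $w(t,\cdot)$. Thus $\nabla^2w\preceq\nabla w\nabla w^T/w$, and (10) gives
$$\pm\langle A',\nabla^2w\rangle_{HS}\le\pm(1/p-1)\,|\nabla w|^2/w.\tag{13}$$

Locally uniformly in $t$, the derivative $\partial_tw$ grows at most linearly in $x$. We may therefore differentiate $\mathbb Ew(t,F')$ under the expectation. The Stein identity gives
$$\mathbb ELw(t,F')=\mathbb E\big[\langle b/\sqrt\nu,\nabla w\rangle-\langle A'+B/\nu,\nabla^2w\rangle_{HS}\big].$$
By (13), the last term of (12) compensates the term containing $A'$. Using (11) and the Cauchy–Schwarz and Jensen inequalities for the other terms, we obtain
$$\pm\frac{\mathrm d}{\mathrm dt}\mathbb Ew(t,F')\ge-C\sigma^{-1}\mathbb E|b|-Cd\beta\,\sigma^{-2}\big(\mathbb Ev(t,F')\big)^{1/4}.\tag{14}$$

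*Step 2. A rough bound for $\mathbb Ev$.* For a 1-Lipschitz function $\phi$, the function $\phi_t(x)=\mathbb E\phi(\mathrm e^{-t}(x+\sigma G))$ satisfies
$$\partial_t\phi_t=L\phi_t,\qquad|\nabla\phi_t|\le\mathrm e^{-t},\qquad\|\nabla^2\phi_t\|\le\mathrm e^{-t}/\sigma.$$
Applying the Stein identity to $\phi_t$ and integrating over $t$ gives
$$|\mathbb E\phi(F')-\mathbb E\phi(G)|\le Cd\delta.\tag{15}$$
Let $D(x)$ be the distance from $x$ to the boundary of $\mathrm e^tK$. For every $h>0$,
$$v(t,x)\le\mathbb P(\sigma|G|\ge D(x))\le\min\{1,(2-D(x)/h)_+\}+\sigma\sqrt d/h.$$
The first term on the right is $1/h$-Lipschitz. By (9) and (15), with $h=\sqrt{\sigma+\delta}$,
$$\mathbb Ev(t,F')\le C\sqrt d\,h+Cd\delta/h+\sigma\sqrt d/h\le Cd\sqrt{\sigma+\delta}.$$

*Step 3. Integration.* Let $t_0$ correspond to $\sigma_0=\delta^2/d$. Since $\mathrm dt=\sigma\,\mathrm d\sigma/(1+\sigma^2)$, we have $\int_0^\infty\sigma^{-1}\mathrm dt=\pi/2$ and
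$$\int_{t_0}^\infty\frac{(\mathbb Ev)^{1/4}}{\sigma^2}\,\mathrm dt\le Cd^{1/4}\int_{\sigma_0}^\infty\frac{\sigma^{1/8}+\delta^{1/8}}{\sigma(1+\sigma^2)}\,\mathrm d\sigma\le Cd^{1/4}\Big(1+\delta^{1/8}\ln\frac d{\delta^2}\Big)\le Cd.$$
Moreover $w(t,x)\to\Phi(K)^p$ as $t\to\infty$, and $|y^p-y|\le C\varepsilon$ on $[0,1]$. Integrating (14) therefore gives
$$\pm\big(\mathbb Eu(t_0,F')-\Phi(K)\big)\le C\delta.$$
This is trivial when $K$ has empty interior. Let $G'$ be a further independent standard normal vector. Applying the last bound to $\mathrm e^{-t_0}K$, we get for all convex $K$
$$\pm\big(\mathbb P(F'+\sigma_0G\in K)-\mathbb P(G'+\sigma_0G\in K)\big)\le C\delta.\tag{16}$$

*Step 4. Removing the smoothing.* Take $h=\delta/\sqrt d$, so that $\mathbb P(\sigma_0|G|>h)\le\delta$. The parallel sets $K^h=\{x:\mathrm{dist}(x,K)\le h\}$ and $K^{-h}=\{x:\mathrm{dist}(x,K^c)>h\}$ are convex. With the upper signs, (16) for $K^h$ gives
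$$\mathbb P(F'\in K)\le\Phi(K^{2h})+C\delta.$$
With the lower signs, (16) for $K^{-h}$ gives
$$\mathbb P(F'\in K)\ge\Phi(K^{-2h})-C\delta.$$
By (9), $|\Phi(K^{\pm2h})-\Phi(K)|\le C\delta$. □

### 6.2 Proof of Proposition 2

Let $X$ be the $k\times m$ matrix with rows $\mathbf X_i^T$. Put $S=XX^T/m$ and
$$\zeta=\|S^{1/2}-I\|+\Big(\sum_j(S_{jj}^{1/2}-1)^2\Big)^{1/2}.$$
For $m\ge k$, Davidson and Szarek [10, Theorem II.13] give
$$\mathbb P\big(\sqrt m\,\|S^{1/2}-I\|>\sqrt k+t\big)\le2\mathrm e^{-t^2/2}.\tag{17}$$
The second term of $\sqrt m\,\zeta$ is a 1-Lipschitz function of $X$ with mean at most $\sqrt{2k}$. By Gaussian concentration,
$$\mathbb P(\sqrt m\,\zeta>3\sqrt k+2t)\le3\mathrm e^{-t^2/2}.\tag{18}$$

For $m\ge1225k$ we shall construct a Stein pair for $F=\Sigma^{-1/2}\sqrt m\,\mathbf T_m$ such that
$$\mathbb E|b|\le C\sqrt{k/m},\qquad\mathbb E\|A\|^4\le Cd^4,\qquad\|A\|\le C_*\zeta\ \text{ on }\{\zeta\le1/10\},\tag{19}$$
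with an absolute constant $C_*\ge1$.

This suffices. Take $c_0=25C_*^2$, so that $\varepsilon_m=5C_*\sqrt{k/m}$, and note that $m\ge49\kappa$ implies $m\ge1225k$. By (18),
$$\mathbb P(\zeta>1/10)\le3\mathrm e^{-cm},\qquad\mathbb E(\sqrt m\,\zeta-5\sqrt k)_+^2\le C\mathrm e^{-k/2}.$$
With $\varepsilon=\varepsilon_m$ and $d\le k^2\le m^2$, this yields
$$d^2\beta\le Cd^2\mathrm e^{-k/4}m^{-1/2}+Cd^3\mathrm e^{-cm/4}\le Cm^{-1/2}.$$
Proposition 1 now gives (5).

In the constructions we use that all moments of $\chi_m-\sqrt m$ are bounded uniformly in $m$. The letters $e,e'$ denote pairs $\{i,j\}$.

*Lengths.* We have $\mathbb E(\chi_m^2-m)g(\chi_m)=\mathbb E\chi_mg'(\chi_m)$. For $\xi_i=\sqrt m\,Z_{m,i}$ this reads
$$\mathbb E\Big(\xi_i+\frac{\xi_i^2}{2\sqrt{2m}}\Big)g(\xi_i)=\mathbb E\,S_{ii}^{1/2}g'(\xi_i).$$
The lengths are independent of each other and of the angles. Their block of the Stein pair is therefore $A=\mathrm{diag}(S_{ii}^{1/2}-1)$, $b_i=\xi_i^2/(2\sqrt{2m})$. It satisfies (19).

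*Angles.* Let $U_i=\mathbf X_i/|\mathbf X_i|$ and $R_{ij}=\langle U_i,U_j\rangle$, so that $F_e=-\sqrt m\arcsin R_e$. On the product of the $k$ unit spheres,
$$\Delta R_e=-2(m-1)R_e,\qquad|\nabla R_e|^2=2(1-R_e^2).$$
Green's formula gives $2(m-1)\mathbb ER_eg=\mathbb E\langle\nabla R_e,\nabla g\rangle$ for Lipschitz $g$. Taking $g=\partial_ef(F)$ and summing over $e$, we obtain (4) with
$$b_e=\sqrt m\arcsin R_e-\frac{m-1}{\sqrt m}R_e,\qquad I+A=\tfrac12\,\Gamma\,\mathrm{diag}\big((1-R_e^2)^{-1/2}\big),$$
where $\Gamma_{ee'}=\langle\nabla R_e,\nabla R_{e'}\rangle$. All entries of $I+A$ lie in $[-1,1]$.

Next, $|b_e|\le|R_e|/\sqrt m+\sqrt m|R_e|^3$, while $\mathbb ER_e^2=1/m$ and $\mathbb ER_e^6\le15/m^3$. Hence $\mathbb E|b|\le Ck/m$.

View a vector $a=(a_e)$ as a symmetric matrix with zero diagonal and rows $a_i$, so that $\sum_i|a_i|^2=2|a|^2$. The gradient of $\sum_ea_eR_e$ in $U_i$ is the projection of $\sum_ja_{ij}U_j$ onto $U_i^\perp$. With $\mathbf e_i$ the standard basis of $\mathbb R^k$, this gives
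$$a^T\Gamma a=\sum_i\big(a_i^TRa_i-\langle a_i,(R-I)\mathbf e_i\rangle^2\big).$$
Consequently $\|\Gamma/2-I\|\le\|R-I\|+\|R-I\|^2$.

On $\{\zeta\le1/10\}$ the eigenvalues of $R$ lie between $(1-\zeta)^2/(1+\zeta)^2$ and its reciprocal. Thus $|R_e|\le\|R-I\|\le\min\{C\zeta,1/2\}$ there, and (19) follows.

*Distances.* Put
$$v_{ij}=\frac{\mathbf e_i-\mathbf e_j}{\sqrt2},\qquad\ell_e=|X^Tv_e|,\qquad z_e=\frac{\ell_e}{\sqrt m},\qquad\xi_e=\sqrt{2m}\,(z_e-1)=\sqrt m\,Z^*_{m,e}.$$
Each $\ell_e$ has the law of $\chi_m$, and $z_e^2=v_e^TSv_e$. As functions of $X$,
$$\langle X,\nabla\ell_e\rangle=\ell_e,\qquad\Delta\ell_e=\frac{m-1}{\ell_e},\qquad\langle\nabla\ell_e,\nabla\ell_{e'}\rangle=\frac{\langle v_e,v_{e'}\rangle\,v_e^TSv_{e'}}{z_ez_{e'}}.$$
Gaussian integration by parts along the vector field $(z_e/2)^{1/2}\nabla\ell_e$ gives
$$\mathbb E(\xi_e+\tilde b_e)g(\xi)=\sum_{e'}\mathbb E\,\tau_{ee'}\,\partial_{e'}g(\xi),$$
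where
$$\xi_e+\tilde b_e=\sqrt{\frac m2}\,\big(z_e^{3/2}-z_e^{-1/2}\big)+\frac{z_e^{-1/2}}{2\sqrt{2m}},\qquad\tau_{ee'}=z_e^{1/2}\langle\nabla\ell_e,\nabla\ell_{e'}\rangle.$$
So $b=\Sigma^{-1/2}\tilde b$ and $A=\Sigma^{-1/2}\tau\Sigma^{-1/2}-I$ form a Stein pair for $F$.

The matrix $4\Sigma-2I$ is the Gram matrix of the vectors $\mathbf e_i+\mathbf e_j$. Hence $\Sigma\succeq I/2$. Since $|\tau_{ee'}|\le z_e^{1/2}$, the second condition in (19) holds.

The weight $z_e^{1/2}$ was chosen to remove the quadratic term from $\tilde b_e$. Indeed,
$$z^{3/2}-z^{-1/2}-2(z-1)=z^{-1/2}(z-1)(\sqrt z-1)^2,$$
and therefore
$$\Big|\tilde b_e-\frac1{2\sqrt{2m}}\Big|\le\frac Cm\,z_e^{-1/2}\big(|\xi_e|+|\xi_e|^3\big).$$
Since $\mathbb Ez_e^{-2}=m/(m-2)$, the right side has $L^2$ norm at most $C/m$. The vector of ones satisfies $\Sigma\mathbf 1=(k/2)\mathbf 1$, so $|\Sigma^{-1/2}\mathbf 1|^2=k-1$. Thus
$$\mathbb E|b|\le C\sqrt{k/m}+Ck/m.$$

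It remains to bound $\|A\|$ on $\{\zeta\le1/10\}$. On symmetric $k\times k$ matrices, with the Hilbert–Schmidt product, define
$$(\mathcal VH)_e=v_e^THv_e,\qquad\mathcal SH=(SH+HS)/2.$$
With $D_\alpha=\mathrm{diag}(z_e^{-\alpha})$ we have
$$\Sigma=\mathcal V\mathcal V^*,\qquad\tau=D_{1/2}\mathcal V\mathcal S\mathcal V^*D_1,\qquad\|\mathcal S-I\|\le\|S-I\|\le3\zeta.$$
For $\alpha\in\{1/2,1\}$ put
$$t_{ij}=z_{ij}^{-\alpha}=\Big(\frac{S_{ii}+S_{jj}}2-S_{ij}\Big)^{-\alpha/2},\qquad t_i=\Big(\frac{S_{ii}+1}2\Big)^{-\alpha/2}.$$
Define $\mathcal T_\alpha$ by $(\mathcal T_\alpha H)_{ii}=t_iH_{ii}$ and, for $i\ne j$,
$$(\mathcal T_\alpha H)_{ij}=t_{ij}H_{ij}+\tfrac12(t_i-t_{ij})H_{ii}+\tfrac12(t_j-t_{ij})H_{jj}.$$
Substitution shows that $D_\alpha\mathcal V=\mathcal V\mathcal T_\alpha$.

The expressions in brackets defining $t_{ij}$ and $t_i$ lie in $[(1-\zeta)^2,(1+\zeta)^2]$. Hence $|t_i-1|+|t_{ij}-1|\le C\zeta$, and for each $i$
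$$\sum_{j\ne i}(t_i-t_{ij})^2\le C\sum_{j\ne i}\big((S_{jj}-1)^2+S_{ij}^2\big)\le C\zeta^2.$$
It follows that $\|\mathcal T_\alpha-I\|\le C\zeta$. Finally, $\mathcal P=\Sigma^{-1/2}\mathcal V$ satisfies $\mathcal P\mathcal P^*=I$, and
$$I+A=\mathcal P\,\mathcal T_{1/2}\,\mathcal S\,\mathcal T_1^*\,\mathcal P^*.$$
This gives $\|A\|\le C\zeta$ and completes (19). □

### 6.3 Proof of Proposition 4

**(a)** Let $(\ell_e)$ be either the $k$ lengths $|\mathbf X_i|$ or the $\binom k2$ numbers $|\mathbf X_i-\mathbf X_j|/\sqrt2$. Let $\bar\ell$ be their mean, $\hat\ell$ their root mean square, and $V=\hat\ell^2-\bar\ell^2$.

The event $\{\bar\ell\le\sqrt m\}$ says that $\mathbf T_m$ lies in a fixed half-space with the origin on its boundary. This half-space is invariant under scaling and has probability $1/2$ under the approximating law. So it suffices to prove, for all $m\ge1$,
$$\mathbb P(\bar\ell\le\sqrt m)\ge\tfrac12+c\min\{1,\sqrt{k/m}\}.\tag{20}$$

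We have $\hat\ell^2=m\chi_\nu^2/\nu$. In the first case $\nu=km$ and $\chi_\nu$ is the norm of $(\mathbf X_i)_i$. In the second case $\nu=(k-1)m$ and $\chi_\nu$ is the norm of $(\mathbf X_i-\bar{\mathbf X})_i$. The ratio $\hat\ell/\bar\ell$ depends only on the direction of this normal vector, so it is independent of $\chi_\nu$. Also
$$\{\bar\ell\le\sqrt m\}=\{\chi_\nu\le\sqrt\nu\,\hat\ell/\bar\ell\},\qquad\hat\ell/\bar\ell\ge1+V/(2\hat\ell^2).$$
The median of $\chi_\nu^2$ is below $\nu$, see [6]. By Stirling's formula, the density of $\chi_\nu$ is at least $c$ on $[\sqrt\nu,\sqrt\nu+1]$. Hence
$$\mathbb P(\bar\ell\le\sqrt m)\ge\tfrac12+c\,\mathbb E\min\{1,\sqrt\nu\,V/\hat\ell^2\}.$$

Now $2V$ is the average of $(\ell_e-\ell_{e'})^2$ over all $e,e'$. For $e\ne e'$, the expectation $\mathbb E(\ell_e-\ell_{e'})^2$ is positive and depends only on $m$ and on whether $e,e'$ share an index. It tends to $3/4$ or $1$ as $m\to\infty$. So $\mathbb EV\ge c$.

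Further, $V$ is at most the average of $(\ell_e-\sqrt m)^2$, so $\mathbb EV^2\le C$. Also $\mathbb E\hat\ell^2=m$. By the Paley–Zygmund and Markov inequalities, the event $\{V\ge c,\ \hat\ell^2\le Cm\}$ has probability at least $c$ for suitable constants. This proves (20).

In the remaining parts we use that the distances under study are non-decreasing in $k$, because the statistic of a subsample is a subvector of $\mathbf T_m$.

**(b)** Suppose that $k/g_n\not\to0$. Passing to a subsequence and decreasing $k$, we may assume $k/g_n\to a\in(0,\infty)$. Let $\lambda(x)$ be $k^{-1/2}$ times the largest eigenvalue of the symmetric matrix with zero diagonal and entries $-x_{ij}$. The function $\lambda$ is convex and positively homogeneous.

The classical limits for largest eigenvalues [1, Chap. 5] give, in probability, $\lambda(G)\to2$ and
$$\lambda_{\max}(S)\to(1+\sqrt{a/y})^2\quad\text{when }m/g_n\to y>0.$$
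The correlation matrix $R$ has the same limit, because $\max_i|S_{ii}-1|\to0$ in probability. The matrix associated with $\sqrt m\,\boldsymbol\Theta_m$ differs from $\sqrt m(R-I)$ by $O_p(k/m)$ in Hilbert–Schmidt norm. Hence $\lambda(\sqrt m\,\boldsymbol\Theta_m)\to2+\sqrt{a/y}$.

The two probabilities of the convex set $\{\lambda\le2\}$ therefore tend to
$$\mathbb P\big(Y^{-\gamma}(2+\sqrt{a/Y})\le2\big)\qquad\text{and}\qquad\mathbb P(2Y^{-\gamma}\le2).$$
These differ, since $Y$ has a positive density near $1$.

**(c)** Suppose that $k^3/g_n\not\to0$. As before we may assume $k^3/g_n\to a\in(0,\infty)$. If originally $k^3/g_n\to\infty$, every value of $a$ can be arranged.

Put $l=k-1$. Let $M_m$ be the off-diagonal part of $X'X'^T/\sqrt m$, where $X'$ is an $l\times m$ standard normal matrix. Let $M_\infty$ be its limit in law as $m\to\infty$, which has independent standard normal entries above the diagonal. For a suitable $X'$ there is a linear map $\mathcal L$, not depending on $m$, such that
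$$\mathbb E\|\mathcal L(\sqrt m\,\mathbf T_m)-M_m\|_{HS}\le Ck/\sqrt m.\tag{21}$$
Letting $m\to\infty$ then shows that $\mathcal LG_\Sigma$ has the law of $M_\infty$.

If $\mathbf T_m$ contains the angles, let $X'$ consist of the first $l$ rows of $X$ and put $(\mathcal Lx)_{ij}=-x_{ij}$ for $i\ne j$. Then (21) follows from $S_{ij}=R_{ij}\sqrt{S_{ii}S_{jj}}$ and the moment bounds of Sect. 6.2.

For the distances, let $\Xi(x)$ have zero diagonal and entries $\sqrt2\,x_{ij}$. Let $O$ be a $k\times l$ matrix with orthonormal columns perpendicular to $(1,\dots,1)^T$. Put $X'=O^TX$, and let $\mathcal Lx$ be the off-diagonal part of $-O^T\Xi(x)O$. With $\hat M=\sqrt m(S-I)$, the bound (21) follows from
$$\sqrt2\,\xi_{ij}+\frac{\xi_{ij}^2}{2\sqrt m}=\frac{\hat M_{ii}+\hat M_{jj}}2-\hat M_{ij},$$
because the first term on the right is annihilated by $O^T(\cdot)\,O$.

The statistic that detects the threshold in [5] is the trace of the cube. We place it inside the convex function
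$$q(M)=l^{-2}\,\mathrm{tr}\,(M+\sqrt l\,I)^4.$$
The matrix $M_m$ is a normalized sum of $m$ independent copies of $M_1$. Therefore
$$\mathbb E\,\mathrm{tr}M_m^2=\mathbb E\,\mathrm{tr}M_\infty^2,\qquad\mathbb E\,\mathrm{tr}M_m^3=\frac{l(l-1)(l-2)}{\sqrt m},\qquad\mathbb E\,\mathrm{tr}M_m^4=\mathbb E\,\mathrm{tr}M_\infty^4+O\Big(\frac{l^4}m\Big).$$
With $\mu=\mathbb Eq(M_\infty)=O(l)$, this gives
$$\mathbb Eq(M_m)=\mu+4\sqrt{l^3/m}\,\big(1+O(1/l)\big)+O(l^2/m).\tag{22}$$
For $m\ge l$, (17) shows that $\|X'\|/\sqrt m$ and $\|M_m\|/\sqrt l$ have bounded moments of every order. The Gaussian Poincaré inequality yields
$$\mathrm{Var}\,q(M_m)\le\frac C{ml^3}\,\mathbb E\big[\|X'\|^2(\|M_m\|+\sqrt l)^6\big]\le C.\tag{23}$$
By Fatou's lemma the same bound holds for $M_\infty$.

Since $\mathbb P(N_n<l)\to0$, it follows from (22) and (23) that, along a further subsequence and in law,
$$q(M_{N_n})-\mu\to U+4\sqrt{a/Y},\qquad q(M_\infty)-\mu\to U'.$$
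Here $U$ and $U'$ are centered, with variances at most an absolute constant.

The function $q^{1/4}$ is $l^{-1/2}$-Lipschitz in the Hilbert–Schmidt norm, and $q(M_{N_n})=O_p(l)$. By (21), replacing $M_{N_n}$ with $\mathcal L(\sqrt{N_n}\,\mathbf T_{N_n})$ changes $q$ by
$$O_p\big(l^{3/4}\,l^{-1/2}\,l\,g_n^{-1/2}\big)=O_p(l^{-1/4}).$$

The sets $\{x:q(\mathcal Lx)\le\mu+t\}$ are convex. Along the subsequence, $\liminf\rho_{n,k}(0)$ is thus at least the Kolmogorov distance between $U+4\sqrt{a/Y}$ and $U'$. This distance is positive, because the first variable has mean in $(0,\infty]$ and the second has mean zero. By Chebyshev's inequality it tends to $1$ as $a\to\infty$, uniformly in the possible $U$ and $U'$. The argument applies within any subsequence, so both claims follow.

**(d)** Keep the reduction and notation of (c). Given $N_n\ge l$, the variable $l^{-3/2}\mathrm{tr}M_{N_n}^3$ has conditional mean $(1+o(1))\sqrt{l^3/N_n}$. Its conditional variance is bounded, by the Poincaré inequality as in (23). Also
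$$|\mathrm{tr}M^3-\mathrm{tr}M'^3|\le3\sqrt l\,\max\{\|M\|,\|M'\|\}^2\,\|M-M'\|_{HS},$$
so the replacement (21) changes this variable by $o_p(1)$.

The set $\{x:\mathrm{tr}(\mathcal Lx)^3>0\}$ is invariant under scaling. The lower limit of its probability under the law of the statistic tends to $1$ as $a\to\infty$. Under the approximating law its probability is $1/2$, by symmetry. □

### 6.4 Proofs of Theorems 1 and 2 and Corollary 2

The function $y\mapsto\min\{1,\sqrt{x/y}\}$ is monotone with values in $[0,1]$. Hence, for $x\ge1$,
$$\mathbb E\min\{1,\sqrt{x/N_n}\}\le\mathbb E\min\{1,\sqrt{x/(g_nY)}\}+\eta_n.\tag{24}$$

*Proof of Theorem 1.* For $0<t\le1$,
$$\mathbb E\min\{1,\sqrt{t/Y}\}\le C_r\Big(t^r+\sqrt t\int_t^\infty y^{r-3/2}\mathrm e^{-ry}\,\mathrm dy\Big)\le C_r\psi_r(t).$$
By (7), the right side of (24) is therefore at most $C_r\psi_r(x/n)$. The density of $\sqrt Y$ is proportional to $y^{2r-1}\mathrm e^{-ry^2}$, so $Q(t)\le C_rt^{\min\{2r,1\}}$. Propositions 2 and 3 now give the upper bound in (i). Corollary 1 and conditioning on $N_n$ give the upper bound in (iii).

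By (2), $\mathbb P(N_n(r)=j)\ge c_rj^{r-1}n^{-r}$ for $1\le j\le n$. Hence, for $k\le n$,
$$\mathbb E\min\{1,\sqrt{k/N_n}\}\ge c_rn^{-r}\Big(\sum_{j\le k}j^{r-1}+\sqrt k\sum_{k<j\le n}j^{r-3/2}\Big)\ge c_r\psi_r(k/n).$$
Proposition 4(a) gives (ii).

The necessity of $k/n\to0$ follows from (ii) and monotonicity in $k$, and for $\boldsymbol\Theta_m$ from Proposition 4(b). The remaining claims in (iii) are Proposition 4(c). □

*Proof of Theorem 2.* Now $\mathbb EY^{-1/2}<\infty$, and $\sqrt Y$ has the bounded density $2sy^{-3}\mathrm e^{-s/y^2}$. By (8), the right side of (24) is at most $C_s\sqrt{x/n}$, and $Q(t)\le C_st$. For $k\le n$,
$$\mathbb E\min\{1,\sqrt{k/N_n}\}\ge\sqrt{k/n}\;\mathbb P(N_n(s)\le n)\ge\mathrm e^{-s}\sqrt{k/n}.$$
All claims follow from Propositions 2–4 and Corollary 1 as before. □

*Proof of Corollary 2.* We may take $A_1$ symmetric. Applying (4) to smoothly truncated quadratic functions and using dominated convergence gives $\mathbb EA_1=0$.

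Let $(W_i,A_i)$ be independent copies of $(W_1,A_1)$. Then $m^{-1/2}\sum_{i\le m}W_i$ has the Stein pair $(A,0)$ with $A=m^{-1}\sum_{i\le m}A_i$. The matrix Hoeffding inequality [22, Theorem 1.3] gives
$$\mathbb P(\|A\|\ge\Lambda x/\sqrt m)\le2d\,\mathrm e^{-x^2/8}.$$
Take $\kappa=40\Lambda^2\ln(2d)$ and $\varepsilon=\sqrt{\kappa/m}$. Integrating the tail gives $\beta^2\le8\Lambda^2(2d)^{-4}/m$, so $d^2\beta\le\varepsilon$.

By Proposition 1, the sample means satisfy Assumption A with this $\kappa$ and an absolute $C_1$. It remains to apply Proposition 3 with $\gamma=-1/2$ and the bounds on (24) and $Q$ obtained above. □

## References

1. Bai, Z., Silverstein, J.W.: Spectral Analysis of Large Dimensional Random Matrices, 2nd edn. Springer, New York (2010)
2. Bening, V.E., Galieva, N.K., Korolev, V.Y.: Asymptotic expansions for the distribution functions of statistics constructed from samples with random sizes [in Russian]. Inf. Appl. **7**(2), 75–83 (2013)
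3. Bentkus, V.: On the dependence of the Berry–Esseen bound on dimension. J. Stat. Plann. Inference **113**(2), 385–402 (2003)
4. Bhattacharya, R.N., Ranga Rao, R.: Normal Approximation and Asymptotic Expansions. Krieger, Malabar (1986)
5. Bubeck, S., Ding, J., Eldan, R., Rácz, M.Z.: Testing for high-dimensional geometry in random graphs. Random Struct. Algorithms **49**(3), 503–532 (2016)
6. Chen, J., Rubin, H.: Bounds for the difference between median and mean of gamma and Poisson distributions. Stat. Probab. Lett. **4**, 281–283 (1986)
7. Christoph, G., Ulyanov, V.V.: Second order expansions for high-dimension low-sample-size data statistics in random setting. Mathematics **8**(7), 1151 (2020)
8. Christoph, G., Ulyanov, V.V.: Random dimension low sample size asymptotics. In: Shiryaev, A.N., et al. (eds.) ICSM-5 2020. PROMS, vol. 371, pp. 215–228. Springer (2021)
9. Dafnis, N., Paouris, G.: An inequality for moments of log-concave functions on Gaussian random vectors. arXiv:1601.02492
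10. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. 1, pp. 317–366. North-Holland, Amsterdam (2001)
11. Fang, X., Koike, Y.: New error bounds in multivariate normal approximations via exchangeable pairs with applications to Wishart matrices and fourth moment theorems. arXiv:2004.02101
12. Fathi, M.: Stein kernels and moment maps. arXiv:1804.04699
13. Fogarty, C.B.: Gaussian comparison above the median. arXiv:2607.06874
14. Götze, F.: On the rate of convergence in the multivariate CLT. Ann. Probab. **19**(2), 724–739 (1991)
15. Hall, P., Marron, J.S., Neeman, A.: Geometric representation of high dimension, low sample size data. J. R. Stat. Soc. Ser. B **67**, 427–444 (2005)
16. Jiang, T., Li, D.: Approximation of rectangular beta-Laguerre ensembles and large deviations. J. Theor. Probab. **28**, 804–847 (2015)
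17. Kawaguchi, Y., Ulyanov, V.V., Fujikoshi, Y.: Asymptotic distributions of basic statistics in geometric representation for high-dimensional data and their error bounds [in Russian]. Inf. Appl. **4**(1), 12–17 (2010)
18. Ling, Z.: The multivariate Berry–Esseen theorem with an absolute constant. arXiv:2611.02195
19. Nourdin, I., Peccati, G., Yang, X.: Multivariate normal approximation on the Wiener space: new bounds in the convex distance. arXiv:2001.02188
20. Prékopa, A.: On logarithmic concave measures and functions. Acta Sci. Math. (Szeged) **34**, 335–343 (1973)
21. Rácz, M.Z., Richey, J.: A smooth transition from Wishart to GOE. arXiv:1611.05838
22. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
23. Zhilova, M.: Sharp and explicit Berry–Esseen inequalities over convex sets. arXiv:2611.13106
24. A quantitative reverse Hargé inequality and applications in convex geometry. Preprint, arXiv:2612.43060
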